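# The Price of Negative Curvature in Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi\propto e^{-V}$ on $\mathbb R^d$ satisfy a Poincaré or log-Sobolev inequality with constant $m$, and let $-KI\preceq\nabla^2V\preceq\beta I$. Reflected proximal dynamics samples $\pi$ from a warm start with $\widetilde O(d^{1/4}\sqrt{\beta(m+K)}/m)$ queries. Known lower bounds give only the sum $\sqrt{\beta/m}+K/m$. We prove that the costs of stiffness and metastability multiply: above a polylogarithmic dimension, every randomized sampler needs

$$\widetilde\Omega\Big(\frac{m+K}{m}\,\min\Big\{d,\sqrt{\frac{\beta}{m+K}}\Big\}\Big)$$

queries. This holds from a constant warm start, against oracles that return all derivatives, and for potentials with a single nonconvex direction. For $K$-weakly convex, $G$-Lipschitz perturbations of a quadratic, we give a matching high-accuracy sampler. The dimension-free query complexity of that class is therefore $\widetilde\Theta(G\sqrt{m+K}/m)$ for all $0\le K\le G^2$. Under a log-Sobolev inequality the sampler needs no warm start.

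## 1 Introduction

We ask how many evaluations of a nonconvex potential $V$ are needed to sample from $\pi\propto e^{-V}$. Three parameters describe the problem: the upper curvature bound $\beta$, the negative curvature $K$, and the isoperimetric constant $m$.

When $K=0$, momentum reduces the dependence on $\beta/m$ to its square root (Cao et al., 2023; Chen et al., 2026). When $K=\beta$, no algorithm achieves this (Zhou and Suzuki, 2026). For intermediate $K$, Yuan, Guo and Chen (2026) obtain $\widetilde O(d^{1/4}\sqrt{\beta(m+K)}/m)$ queries from a warm start. Their dependence on curvature is a product:

$$\frac{\sqrt{\beta(m+K)}}{m}=\frac{m+K}{m}\cdot\sqrt{\frac{\beta}{m+K}}.\tag{1}$$

The first factor measures *metastability*: it counts proximal steps at the scale on which the conditional problems are convex. The second measures *stiffness*: it is the accelerated cost of one such step.

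Existing lower bounds do not explain this product. Gaussian targets force $\sqrt{\beta/m}$ queries in high dimension (Chewi et al., 2024). The construction of Zhou and Suzuki, used with smoothness $K$, forces $K/m$. At $K=\sqrt{\beta m}$ both give $(\beta/m)^{1/2}$, whereas (1) is of order $(\beta/m)^{3/4}$. The smaller answer is plausible, because a long run might learn the stiff directions once and then precondition them away. Indeed, a Gaussian is learned from $d+1$ gradients.

We show that the product is necessary. The hard target hides **one well behind many random convex walls**. The walls do not harm the log-Sobolev constant. Yet they make every attempt to locate the well expensive, and they are too numerous to learn before the well is found.

Our **contributions** are the following.

- We prove the lower bound (1), up to logarithms, once $d\gtrsim\sqrt{\beta/(m+K)}$, and the lower bound $d(m+K)/m$ in smaller dimension (Sec. 3). In the first regime, this matches the guarantee of Yuan et al. up to its dimension factor.
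- The bound holds even when a query reveals $V$ on a ball of radius $\beta^{-1/2}$. It therefore covers higher-order methods and adaptive preconditioning.
- For Lipschitz weakly convex potentials, we give a sampler that attains the lower bound up to logarithms, with no dependence on $d$ (Sec. 4).

App. A compares these results with earlier work and credits the techniques we use.

## 2 Preliminaries

**Notations.** We write $\gamma_d=\mathcal N(0,I_d)$ and $[a]_+=\max\{a,0\}$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. We use $\mathrm{TV}$, $\mathrm{KL}$, the Wasserstein distances $W_1,W_2$, and the Rényi divergence $D_2=\log(1+\chi^2)$. The letters $c,C$ denote positive universal constants that may change between lines. Tildes suppress polylogarithmic factors in the displayed parameters and $1/\varepsilon$.

The law $\pi$ satisfies $\mathrm{PI}(m)$ if $\operatorname{Var}_\pi h\le m^{-1}\mathbb E_\pi\|\nabla h\|^2$ for all smooth $h$. It satisfies $\mathrm{LSI}(m)$ if $\operatorname{Ent}_\pi(h^2)\le2m^{-1}\mathbb E_\pi\|\nabla h\|^2$. We use three standard facts (Bakry et al., 2014).

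- $\mathrm{LSI}(m)$ implies $\mathrm{PI}(m)$, Gaussian concentration, and Talagrand's inequality $W_2^2(\nu,\pi)\le 2m^{-1}\mathrm{KL}(\nu\|\pi)$.
- An $m$-strongly log-concave law satisfies $\mathrm{LSI}(m)$.
- Adding a function of oscillation $D$ to the potential loses at most a factor $e^{D}$ in this constant (Holley–Stroock).

**Assumption 1 (Smooth class).** $V\in C^2$ and $-KI\preceq\nabla^2V\preceq\beta I$.

**Assumption 2 (Lipschitz class).** $V=f+\frac\alpha2\|x\|^2$, where $\alpha\ge0$, $f$ is $G$-Lipschitz, and $f$ is $K$-weakly convex, meaning that $f+\frac K2\|x\|^2$ is convex.

**Query conventions.** All scalar parameters are known to the algorithm, and $N_{\rm qry}$ is its number of queries. Under Assump. 2, a *first-order query* returns $f(x)$ and a Borel choice of subgradient $\nabla f(x)$. A *local query* returns the restriction of $V$ to the ball of radius $\beta^{-1/2}$ about $x$. A *warm start* is one draw from an instance-dependent law $\nu_0$ with $D_2(\nu_0\|\pi)=O(1)$.

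### 2.1 The Proximal Sampler

With step size $\eta$, the proximal sampler (Lee et al., 2021) draws $Y\sim\mathcal N(X,\eta I_d)$. It then calls a restricted Gaussian oracle (RGO) to draw the next position from the density proportional to $e^{-V(x)-\|x-Y\|^2/(2\eta)}$. By Chen et al. (2022, Thms. 3 and 4), an exact iteration contracts $\mathrm{KL}(\cdot\|\pi)$ by $(1+m\eta)^{-2}$ under $\mathrm{LSI}(m)$. Under $\mathrm{PI}(m)$ it contracts $\chi^2(\cdot\|\pi)$ by the same factor.

## 3 A Well Behind Random Walls

### 3.1 The Construction

We work in $\mathbb R^n$ at unit scale and rescale at the end. Fix a threshold $t\ge4$, a depth $D\in[0,t^2]$, and an integer $n\ge C_1t^6$. Set

$$\zeta=\bar\Phi(t),\qquad M=\frac{c_1n}{t^4},\qquad \Lambda=\frac M\zeta,\qquad g=nt,\qquad r=\sqrt n\,(1+t^{-2}).$$

Here $c_1$ is a small universal constant and $C_1$ is a large one. Let $\varsigma$ be $\mathcal N(0,I_n/n)$ conditioned on the ball of radius $2$.

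The *walls* form a Poisson process $\mathcal A$ with intensity $\Lambda\varsigma$. They define the convex function

$$W(x)=\max\Big\{g(\|x\|-r),\ \max_{a\in\mathcal A}h_a(x)\Big\},\qquad h_a(x)=g(\langle a,x\rangle-t).$$

The *well* has an independent direction $w\sim\varsigma$. Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define

$$f_0=\max\{W,0\},\qquad f_w(x)=\max\big\{W(x),\,-D\,\chi\big(t(\langle w,x\rangle-t)\big)\big\}.$$

For a $2g$-Lipschitz function $f$, let $\mathsf Sf$ be its Moreau envelope $\inf_y\{f(y)+g^2\|\cdot-y\|^2\}$, convolved with a smooth probability density supported in the ball of radius $1/g$. The hard potential is

$$V_w=\mathsf Sf_w+\tfrac12\|x\|^2.$$

### 3.2 Why Do the Two Costs Multiply?

The well covers a fraction of order $\zeta$ of the law $\pi_0\propto e^{-f_0}\gamma_n$. With $e^D\asymp1/\zeta$ it holds most of the target mass, so a sampler has to reach it. Since $f_0$ is convex, the log-Sobolev constant is at least of order $e^{-D}$, however many walls there are.

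Without walls, each query would test a fraction $\zeta$ of the possible directions $w$. With them, a typical Gaussian point violates about $M$ walls, and the most violated one conceals everything below it. A query then inspects only a set of new directions containing $O(1)$ walls on average. This is a fraction $O(1/\Lambda)$ of all directions, so finding $w$ takes about $\Lambda=M/\zeta$ queries. Up to logarithms, $1/\zeta$ and $M$ are the two factors in (1).

### 3.3 Oracle Complexity

**Theorem 1 (Lower bound).** *There are universal constants $c,C,\varepsilon_0>0$ with the following property. Given $m,\beta>0$, $K\ge0$ and $d$, put*

$$\ell=\log(e+K/m),\qquad n_*=\min\Big\{d,\sqrt{\tfrac{\beta}{m+K}}\Big\},$$

*and suppose $n_*\ge C\ell^3$. Then there are $\alpha>0$ and a family of pairs $(V,\nu_0)$ on $\mathbb R^d$, with $V=f+\frac\alpha2\|x\|^2$, such that:*

*(i) $f$ is $C^\infty$ and $\sqrt\beta$-Lipschitz, $\nabla^2V\preceq\beta I$, and $\nabla^2f\succeq-Kuu^{\mathrm T}$ for a unit vector $u$ that does not depend on $x$;*

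*(ii) $\pi$ satisfies $\mathrm{LSI}(m)$, and $\nu_0\le C\pi$;*

*(iii) any randomized algorithm that receives $X_0\sim\nu_0$, makes local queries, and has TV error at most $\varepsilon_0$ on every pair satisfies, on some pair,*

$$\mathbb EN_{\rm qry}\ge\frac{c}{\ell^4}\cdot\frac{m+K}{m}\cdot n_*.$$

*If $K\ge Cm$, one may take $\varepsilon_0=1/2$.*

These targets satisfy both Assump. 1 and Assump. 2 with $G=\sqrt\beta$. At $K=0$ they are strongly log-concave, and the bound is $\Omega(\min\{d,\sqrt{\beta/m}\})$ with no logarithmic loss.

The small dimension of the construction matters. Take $\beta/(m+K)=(m+K)/m=d^2$. The lower bound is then $\widetilde\Omega(d^3)$, while $\sqrt{\beta/m}+K/m\le2d^2$. Thus no guarantee of the form $\widetilde O(d^a(\sqrt{\beta/m}+K/m))$ is possible for any $a<1$. Thm. 1 is proved in App. B.

## 4 Braked Bouncing Dynamics

We now match Thm. 1 under Assump. 2. The outer loop is the proximal sampler with $1/\eta=\widetilde\Theta(m+K)$. After an affine change of variables, each RGO target has the form

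$$\pi_f\propto e^{-f}\gamma_d,\qquad f\text{ is }\Gamma\text{-Lipschitz and }k\text{-weakly convex},\qquad k\le\frac1{2B^3},\tag{2}$$

where $\Gamma\ge1$, and $B\ge8$ is a logarithmic parameter. Making $f$ convex by adding a quadratic would give it a dimension-dependent Lipschitz constant. We therefore handle its negative curvature directly.

### 4.1 The Update

Add a height coordinate and write $q=(x,z)\in\mathbb R^{d+1}$. Define

$$s(q)=f(x)-\Gamma z,\qquad \psi(s)=\int_0^s\min\{[y]_+,B\}\,dy,$$

$$E_0(q)=\tfrac12\|x\|^2+\Gamma z,\qquad E=E_0+\psi\circ s.$$

Then $E=\frac12\|x\|^2+f(x)+\psi(s)-s$. Hence, under $\widehat\pi\propto e^{-E}$, the variables $x\sim\pi_f$ and $s\sim\sigma\propto e^{s-\psi(s)}$ are independent.

**Algorithm 1: One epoch, started from $x$**

1. Draw $s\sim\sigma$ and $p\sim\gamma_{d+1}$. Set $z=(f(x)-s)/\Gamma$.
2. Draw a duration $T$ with density $(4-t)/8$ on $[0,4]$.
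3. Until time $T$, follow the explicit flow $\dot q=p$, $\dot p=-\nabla E_0(q)$, interrupted by a Poisson clock of rate $\bar\lambda=2\Gamma B^2$.
4. At each tick, query $f$ and compute $u=\nabla s/\|\nabla s\|$, $v=\langle p,u\rangle$ and $\omega=\psi'(s)\|\nabla s\|$ at the current point. With probability $\omega\min\{[v]_+,B\}/\bar\lambda$:
   - if $v\le B$, *bounce*: $p\leftarrow p-2vu$;
   - if $v>B$, *brake*: $p\leftarrow p-Bu$.
5. Return the $x$-coordinate at time $T$.

The probability in step 4 is valid because $\omega\le2\Gamma B$. An epoch uses $O(\Gamma B^2)$ expected queries from every starting point.

### 4.2 Why a Height and Why a Brake?

Out of equilibrium, events produce the correct force multiplied by a random nonnegative factor. The height coordinate makes this error act on $\psi\circ s$, which is of order one under $\widehat\pi$. By contrast, $f$ may fluctuate by order $\Gamma$.

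From a cold start, the normal velocity $v$ can exceed the cap $B$, so the capped clock misses events. A brake removes at least $B^2/2$ of kinetic energy, which pays for the missed events in relative entropy. It also keeps the mean event force bounded. This bound lets the Gaussian confinement absorb the negative curvature of $f$.

### 4.3 Convergence and Oracle Complexity

**Proposition 1 (Contraction of an epoch).** *Under (2), let Alg. 1 map a law $\nu$ to $\nu^+$. Then*

$$\mathrm{KL}(\nu^+\|\pi_f)\le\Big(1-\frac1{9B^6}\Big)\mathrm{KL}(\nu\|\pi_f)+\frac{C\,\Gamma e^{-B^2/4}}{B^6}.$$

**Theorem 2 (Upper bound).** *Let Assump. 2 hold with $m,K\le G^2$, and let $0<\varepsilon\le1/2$. The proximal sampler, with its RGO implemented by Alg. 1, attains TV error $\varepsilon$ with the following numbers of first-order queries.*

*(i) Under $\mathrm{LSI}(m)$, with no supplied start,*

$$\mathbb EN_{\rm qry}=\widetilde O\big(G\sqrt{m+K}/m\big).$$

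*(ii) Under $\mathrm{PI}(m)$, from a start with $D_2(\nu_0\|\pi)\le\Delta$,*

$$\mathbb EN_{\rm qry}=\widetilde O\big((1+\Delta)\,G\sqrt{m+K}/m\big).$$

*The suppressed factors are polylogarithmic in $G^2/m$, $1+\Delta$ and $1/\varepsilon$. They do not depend on $d$.*

Both results are proved in App. C.

**Corollary 1 (The exact price).** *Let $G^2/m\ge C$, $0\le K\le G^2$ and $\varepsilon\le\varepsilon_0$. Over all dimensions and all targets satisfying Assump. 2 and $\mathrm{LSI}(m)$, the minimax first-order query complexity is*

$$\widetilde\Theta\Big(\frac{G\sqrt{m+K}}{m}\Big),$$

*with or without a warm start. The same holds under $\mathrm{PI}(m)$ with a warm start.*

*Proof.* The upper bounds are Thm. 2. For the lower bound, put $L=\log(G^2/m)$ and define $K'$ by $m+K'=\min\{m+K,\ G^2/(C'L^3)^2\}$, with $C'$ a large constant. Then $0\le K'\le K$ once $G^2/m$ is large. Thm. 1 applies with $\beta=G^2$, curvature $K'$ and large $d$. It gives at least $cG\sqrt{m+K}/(mL^7)$ queries. ∎

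## 5 Conclusion

Negative curvature costs a factor $\sqrt{1+K/m}$ relative to the accelerated convex rate, and one hidden nonconvex direction is enough to force this cost. For Lipschitz potentials, our bounds agree up to logarithms.

Two gaps remain. In the smooth class, the factor $d^{1/4}$ still separates Thm. 1 from the upper bound of Yuan et al., and we do not claim that this factor is necessary. Under a Poincaré inequality, we also do not know whether a large initial divergence $\Delta$ must multiply both factors in (1).

**AI use statement.** This manuscript, including its proofs, was written by an AI system and has not been independently refereed.

## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- A. Bouchard-Côté, S. Vollmer and A. Doucet. The bouncy particle sampler. *JASA*, 2018.
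- Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *ARMA*, 2023.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.
- F. Chen, S. Chewi, J. Lu and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.
- Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
- J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. COLT, 2023.
- S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
- W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
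- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
- Y. P. Liu, R. Peng, A. Stepin and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
- J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
- B. Yuan, W. Guo and Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248, 2026.
- D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
- H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

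## A Related Work and Detailed Comparison

| Paper | Class | Start | Queries |
|---|---|---|---|
| Chewi et al. (2024) | Gaussian | cold | $\widetilde\Omega(\min\{d,\sqrt{\beta/m}\})$ |
| Zhou and Suzuki (2026) | smooth, LSI, $K=\beta$ | warm | $\Omega(\beta/m)$ |
| Yuan et al. (2026) | smooth, PI | warm | $\widetilde O(d^{1/4}\sqrt{\beta(m+K)}/m)$ |
| Fan et al. (2023) | Lipschitz, PI | warm | $\widetilde O(G^2/m)$ |
| Thm. 1 | both classes, LSI, $\beta=G^2$ | warm | $\widetilde\Omega(n_*(m+K)/m)$ |
| Thm. 2 | Lipschitz, LSI | cold | $\widetilde O(G\sqrt{m+K}/m)$ |

**Lower bounds.** The closest result is that of Zhou and Suzuki, from whom we take the idea of hiding mass in a random cap. Their instance has no separate stiffness scale. Maxima of affine functions and their local smoothing are classical in oracle complexity (Guzmán and Nemirovski, 2015). Liu et al. (2026) use random polytopes in a lower bound for rounding. Our treatment of the warm sample uses the planting method (Achlioptas and Coja-Oghlan, 2008). The new step is to draw the well and the walls from the same distribution, so that a single exploration estimate yields the product (1).

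The factor $\sqrt{\beta K}$ also appears in the complexity of finding stationary points (Carmon et al., 2018; Zhou and Gu, 2019). That lower bound uses a long chain started far from its optimum, so it does not directly address a warm sample.

**Upper bounds.** The dimension-free bounds of Gopi et al. (2022) and Fan et al. (2023) are quadratic in $G$. Liu et al. accelerate convex targets from a warm start by reflected kinetic motion in an epigraph, and our height coordinate is a soft version of that lift. Bounces come from Bouchard-Côté et al. (2018). Capped clocks and path reversal appear in Yuan et al., whose coupling of capped and uncapped clocks relies on warmness. The brake removes that requirement here.

Our convergence argument adapts the second variation of $W_2^2$ introduced by Lu (2026) for underdamped Langevin dynamics with a smooth convex potential. Lem. 7 proves the version needed for a jump process with a nonsmooth force.

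**Dimension and initialization.** At fixed condition number and accuracy, smooth targets admit subpolynomial dependence on $d$ (OpenAI, 2026; Guo et al., 2026). Guo et al. also show that, under PI alone, a stationary point does not suffice as initialization for such a guarantee.

## B Proofs for the Lower Bound

The proof has four steps:

1. check regularity and identify what one query reveals;
2. bound the set of directions that adaptive queries inspect;
3. show that the well has the intended mass;
4. compare the algorithm with a run in which the well is absent.

We use the notation of Sec. 3.1. By the Mills bounds, uniformly for $t\ge4$ and $|y|\le3$,

$$\bar\Phi(t+y/t)\asymp\zeta,\qquad \varphi(t+y/t)\asymp t\zeta,\qquad \zeta\ge e^{-t^2}.\tag{3}$$

Writing $\bar\gamma=\mathcal N(0,I_n/n)$, we also have $\bar\gamma(S)-e^{-n/2}\le\varsigma(S)\le2\bar\gamma(S)$ for every Borel set $S$.

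### B.1 Regularity and Locality

**Lemma 1 (Regularity).** *Let $u=w/\|w\|$. The function $\mathsf Sf_w$ is smooth and $2g$-Lipschitz, and*

$$|\mathsf Sf_w-f_w|\le3,\qquad -48Dt^2uu^{\mathrm T}\preceq\nabla^2\mathsf Sf_w\preceq2g^2I.$$

*The law $\pi_w\propto e^{-V_w}$ satisfies $\mathrm{LSI}(e^{-D-6})$. For any $2g$-Lipschitz $f$, the restriction of $\mathsf Sf$ to $B(x,1/g)$ depends only on the restriction of $f$ to $B(x,3/g)$.*

*Proof.* We have $|\chi'|\le3/2$, $|\chi''|\le6$ and $\|w\|\le2$. Thus the well term is $3Dt$-Lipschitz, and it becomes convex after adding $\frac k2\langle u,x\rangle^2$, where $k=24Dt^2$. Since $3Dt\le2g$, the function $f_w$ is $2g$-Lipschitz. Moreover $f_w+\frac k2\langle u,\cdot\rangle^2$ is a maximum of convex functions.

For a $2g$-Lipschitz $f$, every minimizer in the Moreau envelope lies within $1/g$ of $x$. The envelope is $2g$-Lipschitz and lies between $f-1$ and $f$. It becomes concave after subtracting $g^2\|x\|^2$.

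Because $k\le g^2$, the quadratic form

$$g^2\|x-y\|^2+k\langle u,x\rangle^2-\tfrac k2\langle u,y\rangle^2$$

is nonnegative, hence convex. Add $f_w(y)+\frac k2\langle u,y\rangle^2$ and minimize over $y$. This shows that the envelope of $f_w$ plus $k\langle u,x\rangle^2$ is convex.

Mollification preserves the Lipschitz and curvature bounds. It changes values by at most $2$ and increases the radius of dependence by $1/g$. Finally, $\mathsf Sf_w-f_0\in[-D-3,3]$ and $f_0$ is convex, so Holley–Stroock gives the LSI. ∎

Put $\overline W=\max\{W,-t^2\}$. Define the set of directions *exposed* at $x$, and the set of points that expose $w$, by

$$\mathcal E(x)=\{a:h_a(x)\ge\overline W(x)-12\},\qquad T_w=\{x:w\in\mathcal E(x)\}.$$

**Lemma 2 (What a query reveals).** *On $B(x,3/g)$, the function $f_0$ is determined by $\mathcal A\cap\mathcal E(x)$. If $x\notin T_w$, then $f_w=f_0$ on this ball.*

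*Proof.* Let $\|y-x\|\le3/g$, and let $a\notin\mathcal E(x)$ with $\|a\|\le2$. Both $h_a$ and $\overline W$ are $2g$-Lipschitz, so

$$h_a(y)<\overline W(x)-6\le\overline W(y).$$

Hence unexposed walls do not affect $\overline W(y)$ or $f_0(y)=[\overline W(y)]_+$.

Now take $a=w$. If $h_w(y)\le0$, the well term vanishes at $y$. Otherwise $\overline W(y)>0$, and $f_w(y)=W(y)=f_0(y)$. ∎

### B.2 Adaptive Exploration

**Lemma 3 (Caps and slabs).** *For every $x$ and every level $L\ge\max\{-t^2,g(\|x\|-r)\}$,*

$$\varsigma\{a:h_a(x)\ge L-12\}\le C\zeta,\qquad \Lambda\,\varsigma\{a:L-12\le h_a(x)\le L\}\le C.$$

*Proof.* Both sets are empty if $x=0$. Otherwise, note that $(t^2+12)/g\le1/t$. On either set, $y=\langle a,x\rangle$ therefore satisfies $y\ge t-1/t+[\|x\|-r]_+$. Since $r\ge t$, the standardized value $\bar y=y\sqrt n/\|x\|$ satisfies

$$\bar y\ge\frac{t-1/t}{1+t^{-2}}\ge t-\frac2t.$$

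The first bound follows from (3). At these values, the density of $\langle a,x\rangle$ under $\varsigma$ is at most $2\bar y\varphi(\bar y)/y\le Ct\zeta$. The slab has width $12/g$, so its intensity is at most $CMt/g\le C$. ∎

Let $\mathbb P$ be the law of $\mathcal A$ and let $Z=\int e^{-f_0}d\gamma_n$. The *planted law* of the walls is $\mathbb P^*=(Z/\mathbb EZ)\,\mathbb P$, where $\mathbb EZ$ is taken under $\mathbb P$.

**Lemma 4 (Exploration).** *Draw $\mathcal A\sim\mathbb P^*$ and then $X_0\sim\pi_0$. Suppose each later point $X_i$ is a function of independent randomness and of $(X_j,\mathcal A\cap\mathcal E(X_j))_{j<i}$. Then, for every integer $q\ge1$,*

$$\mathbb E\,\varsigma\Big(\bigcup_{i=1}^q\mathcal E(X_i)\setminus\mathcal E(X_0)\Big)\le\frac{Cq}{\Lambda}.$$

*Proof.* A *scan* at $x$ reveals the previously unscanned part of direction space in decreasing order of $h_a(x)$. It has two phases.

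- The first phase stops when it meets a new wall, or when it reaches the largest value already known. That value is the maximum of $-t^2$, $g(\|x\|-r)$ and the heights at $x$ of previously revealed walls. The stopping level is $\overline W(x)$.
- The second phase continues down to level $\overline W(x)-12$.

The scan therefore adds exactly $\mathcal E(x)$ to the scanned region. At $x=0$ it adds nothing.

Under $\mathbb P$, a scan reads a one-dimensional marked Poisson process up to a stopping time. By the strong Markov property and induction, conditionally on all scans so far, the unscanned walls are Poisson with their original intensity.

The joint law in the lemma is $e^{-f_0(x)}\gamma_n(dx)\,\mathbb P(d\mathcal A)/\mathbb EZ$. Its density with respect to $\gamma_n\otimes\mathbb P$ is determined by $X_0$ and the scan at $X_0$. After that scan, the remaining walls therefore have the same conditional Poisson law as under $\mathbb P$.

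In each later scan, the intensity traversed during the first phase is stochastically dominated by a standard exponential variable. The second phase traverses intensity at most $C$, by Lem. 3. Sum over the $q$ scans and divide by $\Lambda$. ∎

### B.3 The Mass of the Well

Let

$$F_w=\{x:W(x)\le-t^2,\ \langle w,x\rangle\ge t+1/t\}.$$

Then $F_w\subset T_w$, and on $F_w$ we have $f_0=0$ and $f_w=-D$.

**Lemma 5 (Good instances).** *There are universal constants $c_2,C_2>0$ such that, with probability at least $c_2/2$ under $\mathbb P^*\otimes\varsigma$,*

$$\pi_0(F_w)\ge c_2\zeta,\qquad \pi_0(T_w)\le C_2\zeta.\tag{4}$$

*Proof.* *The interior has constant mass.* The function $W$ is convex and $W(0)\le-nt^2$. For $y\ge0$, put $\theta=(n-1)t^2/(nt^2+y)$. Then $\theta\{W\le y\}\subset\{W\le-t^2\}$. Since $\gamma_n(\theta S)\ge\theta^n\gamma_n(S)$ and $\theta^{-n}\le e^{2+y/2}$,

$$Z=\int_0^\infty e^{-y}\gamma_n(W\le y)\,dy\le2e^2\,\gamma_n(W\le-t^2).$$

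Hence $\pi_0(W\le-t^2)\ge1/15$ for every configuration of walls.

*Typical points are nearly orthogonal.* Let $S$ be the shell on which $\big|\|x\|/\sqrt n-1\big|\le1/(2t^2)$. Bernstein's inequality bounds both $\gamma_n(S^c)$ and $\gamma_n^{\otimes2}(|\langle x,x'\rangle|>n/t^2)$ by $2e^{-cn/t^4}$.

For $x\in S$, Lem. 3 with $L=0$ gives $\mathbb P(W(x)\le0)\ge e^{-CM}$. Therefore $\mathbb EZ\ge\frac12e^{-CM}$. By the definition of $\mathbb P^*$, the event $Z\ge\mathbb EZ/2$ has $\mathbb P^*$-probability at least $1/2$.

Fix walls in this event, so that $\pi_0\le4e^{CM}\gamma_n$. Taking $c_1$ small and then $C_1$ large gives

$$\pi_0(S^c)\le\zeta^2,\qquad \pi_0^{\otimes2}\big(|\langle x,x'\rangle|>n/t^2\big)\le\zeta^2.$$

*Two moments in $w$.* Let $N_w=\pi_0(F_w\cap S)$. By the preceding bounds and (3),

$$\mathbb E_wN_w\ge\tfrac1{20}\big(\bar\Phi(t+3/t)-e^{-n/2}\big)\ge c\zeta.$$

Suppose $x,x'\in S$ and $|\langle x,x'\rangle|\le n/t^2$. Under $\bar\gamma$, the covariance of $(\langle w,x\rangle,\langle w,x'\rangle)$ is within $3/t^2$ of $I_2$ in operator norm. Their joint density is thus at most $C$ times that of $\mathcal N(0,(1+3/t^2)I_2)$. By (3), both coordinates exceed $t$ with probability at most $C\zeta^2$. The remaining pairs have $\pi_0^{\otimes2}$-mass at most $\zeta^2$, so $\mathbb E_wN_w^2\le C\zeta^2$.

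The Paley–Zygmund inequality now gives $\varsigma(N_w\ge c_2\zeta)\ge2c_2$ for a universal $c_2$. Lem. 3 gives $\mathbb E_w\pi_0(T_w)\le C\zeta$. By Markov's inequality, the second bound in (4) fails with probability at most $c_2$ when $C_2$ is large. ∎

### B.4 Proof of Theorem 1

Call $(\mathcal A,w)$ *good* if (4) holds. Put $D(t)=\log(3e^6/(c_2\bar\Phi(t)))$. Fix a universal $t_0\ge4$ such that $C_2\zeta\le1/2$ and $0\le D(t)\le t^2$ for all $t\ge t_0$. We use two settings:

- the *nonconvex setting*, with $t\ge t_0$ and $D=D(t)$;
- the *convex setting*, with $t=t_0$ and $D=0$.

**The warm start and the test.** For a good instance, let $\nu_0=\pi_0(\cdot\mid T_w^c)$. The density $d\pi_w/d\pi_0$ is proportional to $e^{f_0-\mathsf Sf_w}$. By Lems. 1 and 2, this weight lies in $[e^{-3},e^{D+3}]$ everywhere. It is at most $e^3$ off $T_w$ and at least $e^{D-3}$ on $F_w$. Therefore

$$\nu_0\le2e^6(1+C_2\zeta e^D)\,\pi_w\le C\pi_w,\qquad \frac{\pi_w(T_w)}{1-\pi_w(T_w)}\ge e^{-6}c_2\zeta e^D.$$

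It follows that $\pi_w(T_w)\ge\frac32\varepsilon_0$. Here $\varepsilon_0=1/2$ in the nonconvex setting, and $\varepsilon_0$ is a positive universal constant in the convex setting.

**The reference run.** Suppose an algorithm sees $V_w$ on a ball of radius $1/g$ at each query. Suppose it has error at most $\varepsilon_0$ and uses at most $Q$ expected queries on every good instance. Put $q=\lceil4Q/\varepsilon_0\rceil$, and regard the output as one last query.

The output lies in $T_w$ with probability at least $\varepsilon_0/2$. By Markov's inequality, with probability at least $\varepsilon_0/4$ one of the first $q+1$ queries lies in $T_w$.

Run the same algorithm on $\mathsf Sf_0+\frac12\|x\|^2$, and call its queries $X_1,\dots,X_{q+1}$. If it stops early, repeat its output. By Lems. 1 and 2, the two runs choose the same points up to and including the first point in $T_w$. Since $\pi_0(T_w^c)\ge1/2$, starting the reference run from $X_0\sim\pi_0$ gives, for every good instance,

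$$\Pr\big(X_0\notin T_w,\ X_i\in T_w\text{ for some }1\le i\le q+1\big)\ge\varepsilon_0/8.$$

Now average over $\mathbb P^*\otimes\varsigma$. This reference run and the walls are independent of $w$, and the run satisfies the hypothesis of Lem. 4. Thus

$$\frac{c_2\varepsilon_0}{16}\le\mathbb E\,\varsigma\Big(\bigcup_{i=1}^{q+1}\mathcal E(X_i)\setminus\mathcal E(X_0)\Big)\le\frac{C(q+1)}\Lambda.$$

Enlarging $C_1$ makes $\Lambda$ exceed any fixed constant. We conclude that

$$Q\ge c\Lambda\ge\frac{c\,n}{t^4\zeta}.\tag{5}$$

**Rescaling.** Put $\alpha=me^{D+6}$ and $f(x)=\mathsf Sf_w(\sqrt\alpha\,x_{1:n})$ on $\mathbb R^d$, where $n\le d$. Rescale $\nu_0$ accordingly and give the other coordinates their exact Gaussian law. By Lem. 1, parts (i) and (ii) hold provided that

$$2nt\sqrt\alpha\le\sqrt\beta,\qquad 48Dt^2\alpha\le K.\tag{6}$$

The first inequality also gives $\sqrt{\alpha/\beta}\le1/g$. A local query is then simulated by one query of the kind considered above, so (5) applies.

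Let $C_0=48t_0^4e^{D(t_0)+6}$. If $K/m\ge C_0$, use the nonconvex setting. Take $n=\lfloor n_*\rfloor$, and let $t\ge t_0$ solve $48t^4e^{D(t)+6}=K/m$. Then $\alpha=K/(48t^4)$, so (6) holds. Moreover $t^2\asymp\ell$ and $1/\zeta\asymp K/(m\ell^2)$.

If $K/m<C_0$, use the convex setting with $n=\lfloor n_*/(2e^3t_0)\rfloor$. Again (6) holds.

In both cases $n_*\ge C\ell^3$ ensures $n\ge C_1t^6$, and (5) is the claimed bound. ∎

## C Proofs for the Braked Bouncing Dynamics

We first show that relative entropy on phase space hardly increases. We then bound the second derivative of a squared Wasserstein distance. Integrating that bound shows that some of the entropy must leave the $x$-marginal.

In Secs. C.1–C.3, assume (2) and $H_0:=\mathrm{KL}(\nu\|\pi_f)<\infty$. Put $\tau=e^{-B^2/4}$. Run the dynamics of Alg. 1 on all of $[0,4]$, and let $\mu_t$ be the law of $(q_t,p_t)$. With $\Pi=\widehat\pi\otimes\gamma_{d+1}$, the chain rule gives

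$$H_t:=\mathrm{KL}(\mu_t\|\Pi)=H_t^x+H_t^z+H_t^p.$$

The three terms are the relative entropies of $x$, of $z$ given $x$, and of $p$ given $q$. The last two vanish at time zero.

The initial state has a finite second moment. Since the flow is affine and the jumps are bounded, $\sup_t\|(q_t,p_t)\|$ is square integrable.

### C.1 Entropy under a Capped Clock

**Lemma 6.** *For $0\le t\le4$, we have $H_t\le H_0+8\Gamma B^2\tau^2$.*

*Proof.* Let $\mathcal H=E+\frac12\|p\|^2$. The bounce $R_1$ and the brake $R_2$, defined on all of phase space by their formulas, are volume-preserving bijections. They occur at rates

$$\lambda_1=\omega v\,1_{0<v\le B},\qquad \lambda_2=\omega B\,1_{v>B}.$$

A bounce preserves $\mathcal H$, and a brake changes it by $B^2/2-Bv$. Between events, $\dot{\mathcal H}=\omega v$ for almost every time. Indeed, wherever $s(q_t)$ is differentiable, the subgradient inequality in both time directions identifies its derivative as $\langle\nabla s,p\rangle$.

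Put $\theta=(v-B)/B$ and define reverse rates by

$$\widetilde\lambda_1\circ R_1=\lambda_1,\qquad \widetilde\lambda_2\circ R_2=\lambda_2\,e^{\theta+B^2/2-Bv}.$$

For $v>B$, the exponent is at most $-B^2/2$. Consequently,

$$\lambda_1+(1+\theta)\lambda_2=\omega[v]_+,\qquad\widetilde\lambda_1\le\omega[-v]_+,\qquad\widetilde\lambda_2\le2\Gamma B^2\tau^2.\tag{7}$$

Let $P$ be the law of the path on $[0,t]$. Let $Q$ be the path law obtained by starting from $\Pi$ at time $t$, following the flow backward, and applying $R_i^{-1}$ at rate $\widetilde\lambda_i$.

For fixed event times and types, the map from initial to terminal state preserves volume. Each path density is the product of an endpoint density, the survival weight, and the rates at the events. In their ratio, the energy changes at brakes cancel against the rate ratios. This leaves

$$\log\frac{dP}{dQ}=\log\frac{d\mu_0}{d\Pi}(q_0,p_0)+\int_0^t\big(\omega v+\widetilde\lambda_1+\widetilde\lambda_2-\lambda_1-\lambda_2\big)\,dr-\sum_{\text{brakes}}\theta,$$

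where $\theta$ is evaluated just before each brake.

The last sum has expectation $\mathbb E\int_0^t\theta\lambda_2\,dr$. By (7), $\mathrm{KL}(P\|Q)\le H_0+2t\Gamma B^2\tau^2$. Data processing at time $t$ finishes the proof. ∎

### C.2 The Second Variation of the Transport Distance

The mean acceleration of the process is

$$a(q,p)=-\nabla E_0(q)-b(v)\,\psi'(s)\nabla s,\qquad b(v)=2v^2\,1_{0<v\le B}+B^2\,1_{v>B}.$$

We have $0\le b\le2B^2$ and $|\mathbb E_{\gamma_1}b-1|\le2\mathbb E_{\gamma_1}[v^21_{v>B}]\le\tau$.

The normalizing constant of $\sigma$ is at least one. Its density at $B+y$, for $y\ge0$, is thus at most $e^{B-B^2/2-(B-1)y}\le\tau e^{-B-(B-1)y}$. It follows that

$$\sigma(s>B)\le\tau,\qquad\log\mathbb E_\sigma e^{B[s-B]_+/2}\le\tau,\qquad\mathbb E_\sigma[s^21_{s>B}]\le C\tau.\tag{8}$$

Let $\pi_*$ be $\widehat\pi$ conditioned on $\{s\le B,\ \|q\|\le R\}$. For sufficiently large $R$,

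$$\mathrm{KL}(\pi_*\|\widehat\pi)\le C\tau,\qquad W_2^2(\pi_*,\widehat\pi)\le C\tau.\tag{9}$$

The first bound is immediate from (8). For the second, keep $x$ fixed, redraw $s$ from $\sigma(\cdot\mid s\le B)$ whenever $s>B$, and then let $R\to\infty$.

Fix $\delta>0$ and an independent $\xi\sim\gamma_{d+1}$. Let $\rho_t^\delta$ be the law of $q_t+\delta\xi$, and put

$$F(t)=\tfrac12W_2^2(\rho_t^\delta,\pi_*).$$

The parameters $R$ and $\delta$ are used only in the analysis.

At a fixed time $t$, we drop the subscript and write $j=\mathbb E[p\mid q]$ and $\Theta=\operatorname{Cov}(p\mid q)$. Let $Y=\nabla\Psi(q+\delta\xi)$, where $\nabla\Psi$ is the Brenier map from $\rho_t^\delta$ to $\pi_*$. We write $\mathsf h$ for differential entropy.

**Lemma 7 (Second variation).** *As $h\to0$ with $t+h\in[0,4]$,*

$$F(t+h)\le F(t)+h\,\mathbb E\langle j,q-Y\rangle+\tfrac{h^2}2A_t+o(h^2),$$

*where*

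$$A_t=2H_t^p+\mathsf h(\rho_t^\delta)-\mathsf h(\pi_*)+\mathbb E\langle a,q-Y\rangle.$$

*Proof.* *Step 1: a comparison variable.* Put

$$Q_h=q+hj+\tfrac{h^2}2a+\big(\delta I+\tfrac{h^2}{2\delta}\Theta\big)\xi.$$

We claim that $W_1(\rho_{t+h}^\delta,\operatorname{Law}Q_h)=o(h^2)$.

Let $\phi_0$ be $1$-Lipschitz, and let $\phi$ be its convolution with $\mathcal N(0,\delta^2I)$. The first three derivatives of $\phi$ are bounded uniformly in $\phi_0$.

The function $a$ is continuous outside a Lebesgue-null set, because subgradients of a weakly convex function are continuous at its points of differentiability. The law $\mu_t$ has a density by Lem. 6, and almost surely no event occurs at a fixed time. Hence $t\mapsto(q_t,p_t,a(q_t,p_t))$ is continuous in $L^2$. Dynkin's formula, applied to $\phi(q)$ and to $\langle\nabla\phi(q),p\rangle$, gives

$$\mathbb E\phi(q_{t+h})=\mathbb E\Big[\phi(q)+h\langle\nabla\phi(q),p\rangle+\tfrac{h^2}2\big(p^{\mathrm T}\nabla^2\phi(q)p+\langle\nabla\phi(q),a\rangle\big)\Big]+o(h^2),\tag{10}$$

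uniformly in $\phi_0$.

Take further independent standard Gaussian vectors $\xi',\xi''$. Set $p'=j+\Theta^{1/2}\xi'\in L^2$ and $a'=a+\Theta\xi''/\delta\in L^1$. Comparing conditional Gaussian covariances shows that

$$\mathbb E\phi_0(Q_h)=\mathbb E\phi\big(q+hp'+\tfrac{h^2}2a'\big).$$

The remainder in the second-order expansion in $h$ is at most a constant times

$$h^2\,\mathbb E\big[(\|p'\|^2+\|a'\|)\min\{1,\,|h|\|p'\|+h^2\|a'\|\}\big]=o(h^2).$$

Given $q$, the variables $p'$ and $p$ have the same first two moments, and $a'$ and $a$ have the same mean. The expansion therefore agrees with (10). Kantorovich duality proves the claim.

*Step 2: a competing coupling.* Let $\mathcal M(\rho)$ be the supremum of $\mathbb E\langle Q,Y'\rangle$ over couplings of $Q\sim\rho$ and $Y'\sim\pi_*$. This functional is $R$-Lipschitz in $W_1$. By Step 1,

$$\mathcal M(\rho^\delta_{t+h})\ge\mathbb E\langle Q_h,Y\rangle-o(h^2),\qquad \mathcal M(\rho_t^\delta)=\mathbb E\langle Q_0,Y\rangle.$$

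Up to a constant, $F(t)=\frac12\mathbb E\|q_t\|^2-\mathcal M(\rho_t^\delta)$. The first term has derivative $\mathbb E\langle j,q\rangle$ and continuous second derivative $\mathbb E\|p\|^2+\mathbb E\langle a,q\rangle$. We obtain the asserted expansion with $A_t$ replaced by

$$\mathbb E\|p\|^2+\mathbb E\langle a,q-Y\rangle-\delta^{-1}\mathbb E\langle\Theta\xi,Y\rangle.\tag{11}$$

*Step 3: entropy.* The function $\Psi$ is convex and Lipschitz, so its distributional Hessian dominates its almost-everywhere Hessian. Gaussian integration by parts in $\xi$, followed by $y\ge1+\log y$ on eigenvalues, gives

$$\delta^{-1}\mathbb E\langle\Theta\xi,Y\rangle\ge\mathbb E\operatorname{tr}(\Theta\nabla^2\Psi)\ge d+1+\mathbb E\log\det\Theta+\mathbb E\log\det\nabla^2\Psi.$$

Here $\nabla^2\Psi$ is evaluated at $q+\delta\xi$. The Jacobian equation $\rho_t^\delta=\pi_*(\nabla\Psi)\det\nabla^2\Psi$ holds almost everywhere (McCann, 1997). Thus the last expectation equals $\mathsf h(\pi_*)-\mathsf h(\rho_t^\delta)$.

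Since Gaussians maximize entropy at fixed covariance,

$$\mathbb E\big[\|p\|^2-(d+1)-\log\det\Theta\big]\le2H_t^p.$$

Hence (11) is at most $A_t$. ∎

**Lemma 8 (The force term).**

$$\mathbb E\langle a,q-Y\rangle\le\mathbb E[E(Y)-E(q)]+2B^6H_t^p+2H_t^z+C\tau.$$

*Proof.* Given $q$, the variables $Y$ and $p$ are independent. We may therefore replace $b(v)$ by $\bar b=\mathbb E[b(v)\mid q]$. Write $Y=(x',z')$ and $s'=s(Y)$, so that $s'\le B$. Then

$$\langle\nabla E_0(q),q-Y\rangle=E_0(q)-E_0(Y)+\tfrac12\|x-x'\|^2,$$

$$\langle\nabla s(q),q-Y\rangle\ge s-s'-\tfrac k2\|x-x'\|^2.$$

Since $0\le\bar b\,\psi'(s)k\le2B^3k\le1$, the first quadratic term absorbs the second. It follows that

$$\mathbb E\langle a,q-Y\rangle\le\mathbb E[E(Y)-E(q)+\mathcal R],\qquad\mathcal R=\psi(s)-\psi(s')-\bar b\,\psi'(s)(s-s').$$

Because $\psi(s')=[s']_+^2/2$, maximizing over $s'$ gives

$$\mathcal R\le\psi(s)-\bar b\,\psi'(s)s+\tfrac12\bar b^2\psi'(s)^2.$$

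For $s\le B$, the right side equals $\frac12[s]_+^2(\bar b-1)^2$. For $s>B$, it equals $\frac12B^2(\bar b-1)^2+B(1-\bar b)(s-B)$. In both cases,

$$\mathcal R\le\tfrac12B^2(\bar b-1)^2+B[s-B]_+.$$

Pinsker's inequality, conditionally on $q$, gives $\mathbb E(\bar b-1)^2\le4B^4H_t^p+2\tau^2$. The entropy variational formula, conditionally on $x$, together with (8), gives $B\,\mathbb E[s-B]_+\le2H_t^z+2\tau$. Substituting these bounds proves the lemma. ∎

### C.3 Proof of Proposition 1

Uniformly in $t$,

$$\mathbb E[E(q+\delta\xi)-E(q)]\le e_\delta:=\tfrac12d\delta^2+2\Gamma B\delta\sqrt{d+1}.$$

Up to $e_\delta$, the entropy and energy terms in Lems. 7 and 8 therefore combine to $\mathrm{KL}(\pi_*\|\widehat\pi)-\mathrm{KL}(\rho_t^\delta\|\widehat\pi)$. Lem. 6 gives $H_t^z+H_t^p\le H_0-H_t^x+8\Gamma B^2\tau^2$. With (9), we obtain

$$A_t\le\Xi_\delta(t):=3B^6(H_0-H_t^x)-\mathrm{KL}(\rho_t^\delta\|\widehat\pi)+C\Gamma\tau+e_\delta.$$

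The function $\Xi_\delta$ is bounded above. It is upper semicontinuous, because relative entropy is weakly lower semicontinuous.

Let $\Xi\ge\Xi_\delta$ be continuous. By Lem. 7, the continuous function $F(t)-\int_0^t(t-r)\Xi(r)\,dr$ has nonpositive upper symmetric second derivative at every interior point. It is therefore concave. Its right derivative at zero is nonpositive, because $j=0$ initially. Letting $\Xi$ decrease to $\Xi_\delta$ yields

$$0\le F(4)\le F(0)+\int_0^4(4-t)\,\Xi_\delta(t)\,dt.\tag{12}$$

To bound $F(0)$, couple the initial position with $\widehat\pi$ using an optimal coupling of the $x$-coordinates and a common value of $s$. Then $|z-z'|\le\|x-x'\|$. The law $\pi_f$ is $(1-k)$-strongly log-concave, so Talagrand's inequality and (9) give

$$\lim_{\delta\to0}F(0)\le2W_2^2(\nu,\pi_f)+C\tau\le5H_0+C\tau.$$

Lower semicontinuity and data processing give $\liminf_{\delta\to0}\mathrm{KL}(\rho_t^\delta\|\widehat\pi)\ge H_t^x$. Put $\bar H=\frac18\int_0^4(4-t)H_t^x\,dt$. Letting $\delta\to0$ in (12) and using Fatou's lemma,

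$$(3B^6+1)\bar H\le\big(3B^6+\tfrac58\big)H_0+C\Gamma\tau.$$

By convexity, $\mathrm{KL}(\nu^+\|\pi_f)\le\bar H$. Since $\frac{3/8}{3B^6+1}\ge\frac1{9B^6}$, the proposition follows. ∎

### C.4 Proof of Theorem 2

**One RGO call.** Under (2), start from $\gamma_d$. Gaussian concentration gives

$$\mathrm{KL}(\gamma_d\|\pi_f)=\mathbb E_{\gamma_d}f+\log\mathbb E_{\gamma_d}e^{-f}\le\Gamma^2/2.\tag{13}$$

By Prop. 1, after $\lceil3B^8\rceil$ epochs the divergence is at most $C\Gamma^2e^{-B^2/4}$. The call therefore has TV error at most $C\Gamma e^{-B^2/8}$ and uses $O(\Gamma B^{10})$ expected queries.

**Parameters.** Return to the potential of Assump. 2. Let $\kappa=G^2/m$, and set $\Delta=0$ in case (i). For a large universal $C_3$, choose

$$A=\Delta+\log\frac{4\kappa}\varepsilon,\qquad B^2=C_3\log\frac{4\kappa A}\varepsilon,\qquad\eta=\frac1{m+2B^3K},\qquad N=\Big\lceil\frac{2A}{m\eta}\Big\rceil.$$

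Each RGO potential is $f$ plus a known isotropic quadratic of curvature $\alpha+1/\eta$. Normalizing this quadratic produces (2), with $k\le K\eta\le1/(2B^3)$ and $\Gamma=\max\{1,G\sqrt\eta\}$. These bounds are uniform in the center.

**The exact chain.** Since $m\eta\le1$, we have $(1+m\eta)^{-2N}\le e^{-2A}$.

In case (i), the LSI forces tails of order at most $e^{-(m/2-o(1))\|x\|^2}$. The density is bounded below by a multiple of $e^{-\alpha\|x\|^2/2-G\|x\|}$, so $\alpha\ge m$. Start from $\mathcal N(0,I_d/\alpha)$. As in (13), its KL divergence from $\pi$ is at most $G^2/(2\alpha)\le\kappa/2$.

In case (ii), the initial $\chi^2$ divergence is at most $e^\Delta$.

In both cases, Sec. 2.1 shows that $N$ exact iterations have TV error at most $\varepsilon/2$.

**Error and cost.** Replacing the exact RGO calls one at a time adds at most $CN\Gamma e^{-B^2/8}$ to the TV error. We have $N\le CAB^3\kappa$ and $\Gamma\le\sqrt\kappa$, so this is at most $\varepsilon/2$ when $C_3$ is large. Finally, $m+K\le2G^2$ gives

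$$\mathbb EN_{\rm qry}\le CN\Gamma B^{10}\le\frac{CAB^{10}}m\Big(\frac1\eta+\frac G{\sqrt\eta}\Big)\le CAB^{13}\,\frac{G\sqrt{m+K}}m.$$

This proves both parts. ∎
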